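# Sampling limits for control of real-pole systems using artificial delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how slowly a single-input single-output system can be sampled when the control is a constant-gain combination of $m$ delayed output samples. Sampling is uniform with period $h$, the hold is of order zero, and the required decay rate is $\alpha\ge0$. First, we allow arbitrary gains and delays. For a system with $r\ge2$ real poles and no zeros, the least $m$ is $e^{Hh+O(\ln h)}$ as $h\to\infty$ whenever an explicit exponent $H$ is positive. Consecutive samples attain this growth, and long delays save at most a factor $O(r^3)$. An exponential lower bound also holds for unstable systems with zeros, under a nondegeneracy condition on their real poles. Next, we consider $r$ consecutive samples. For systems with no zeros and $r$ real poles not smaller than $-\alpha$, we give an exact stabilizability test and optimal gains. For a chain of $r$ integrators and $\alpha>0$, the resulting limit on $h$ is asymptotic to $2.89\ldots/(\alpha r^2)$ as $r\to\infty$.

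## I. Introduction

A feedback that needs unmeasured output derivatives can be built from past outputs instead [1], [2]. Selivanov and Fridman [3] proved that $r$ suitably delayed samples can replace a stabilizing feedback of $y,\dots,y^{(r-1)}$, where $r$ is the relative degree, provided that sampling is fast. They later showed that consecutive samples suffice [4]. Both papers give sufficient conditions on the sampling period. They leave open how much could be gained from better gains, other delays, or more delayed terms.

Some obstructions are known. In continuous time, a chain of $r$ integrators needs $r$ terms [5]. A finite sum of delayed samples is a stable controller, so it is subject to the parity interlacing condition [6], [7], and the order of a stable controller cannot be bounded by that of the plant [8]. Such order bounds concern the largest delay, which is unrestricted in [3]. Time-varying gains behave differently and can even give fixed-time convergence [9]. To our knowledge, the relation between the sampling period and the number of constant-gain terms has not been determined.

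Our approach uses the zeros created by sampling [10]. Feedback cannot change the characteristic polynomial at these points. On the other hand, a stable polynomial with few monomials is bounded independently of its degree, in the spirit of [11]. We compare the two facts through a logarithmic integral of the type used in [12]. For the converse, we interpolate the logarithm of the characteristic function, as in [13], and truncate a power series.

Section II bounds the number of terms from both sides, with all delays allowed. For real-pole systems without zeros, it shows that the largest sampling period grows only like $(\ln m)/H$ when $H>0$. It also treats a class of systems with zeros. Section III solves the problem exactly for $r$ consecutive samples, when there are no zeros and the poles are real and not smaller than $-\alpha$. Integral action and event-triggering are not considered.

*Notations:* $x_+=\max\{x,0\}$, and $f\asymp g$ means that $f/g$ stays between positive constants for large $h$. Constants in asymptotic statements about $h$ may depend on the system and on $\alpha$. The first positive zero of the Bessel function $J_0$ is $j_{0,1}$.

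### Auxiliary lemmas

The first lemma is a pointwise relative of [11, Theorem 1]. Its proof removes one term at a time, as in [5] and [11].

**Lemma 1.** Let a polynomial $p$ with $p(0)=1$ have at most $M$ nonconstant monomials and no zeros in $|\xi|\le1$. Then $|p(\xi)|\le(1+|\xi|)^M$ for $|\xi|\le1$.

For $r\ge2$, $h>0$, and real $\mu_0\ge\dots\ge\mu_r$, let $N$ be the convolution of the $r+1$ functions $e^{\mu_jht}\mathbf 1_{[0,1)}(t)$. If all $\mu_j=0$, then $r!\sum_{k=1}^rN(k)w^{k-1}$ is the Euler–Frobenius polynomial $\prod_{j=1}^{r-1}(1+\zeta_j^0w)$. We use its classical properties
$$\zeta^0_1>\dots>\zeta^0_{r-1}>0,\qquad \zeta_j^0\zeta_{r-j}^0=1,\qquad \sum_j\frac{\zeta_j^0}{(1+\zeta_j^0)^2}=\frac{r+1}{12}.\tag{1}$$
For the first two, see [14]. The third is the variance of the number of descents of a random permutation of $r$ elements.

**Lemma 2.** There are $\zeta_1>\dots>\zeta_{r-1}>0$ such that
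$$\sum_{k=1}^rN(k)w^k=N(1)\,w\prod_{j=1}^{r-1}(1+\zeta_jw),\qquad N(1)>0.$$
Moreover, $\zeta_j\ge e^{\mu_rh}\zeta_j^0$, and $\ln\zeta_j=\mu_jh+O(\ln h)$ as $h\to\infty$.

The factorization is known from spline theory [15]. Both lemmas are proved in Appendix A.

## II. Control using arbitrary delays

Consider a minimal single-input single-output system of order $n$, with strictly proper transfer function $W$ and poles $\lambda_1,\dots,\lambda_n$. Let $t_k=kh$ and
$$u(t)=\sum_{i=0}^{m-1}K_i\,y(t_k-q_ih),\qquad t\in[t_k,t_{k+1}),\tag{2}$$
where $m\ge1$, $K_i\in\mathbb R$, and $0\le q_0<\dots<q_{m-1}$ are integers. The controller of [3, Section II] has $m=r$ and $q_0=0$.

Let $y_s$ be the step response. In the backward-shift variable $w$, the sampled transfer function is
$$(1-w)\sum_{k\ge0}y_s(kh)w^k=\frac{b(w)}{a(w)},\qquad a(w)=\prod_{i=1}^n(1-e^{\lambda_ih}w),\tag{3}$$
where $\deg b\le n$ and $b(0)=0$. The nonzero closed-loop eigenvalues are the reciprocals of the zeros of
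$$\chi=a-bK,\qquad K(w)=\sum_iK_iw^{q_i}.$$
This polynomial has at most $n(m+1)$ nonconstant monomials, and at most $nm$ if $q_0=0$.

Fix $\alpha\ge0$ and put $R=e^{\alpha h}$. We say that (2) *achieves the rate* $\alpha$ if $\chi(w)\ne0$ for $|w|\le R$, that is, if all solutions decay at an exponential rate greater than $\alpha$. Let $m^*$ be the least $m$ for which some gains and delays do so. Let $m_c^*$ be the least such $m$ with $q_i=i$. Thus $m^*\le m_c^*\le\infty$.

### A. Stabilizability conditions

**Lemma 3.**

(i) Let $\beta_1,\dots,\beta_d$ be distinct nonzero numbers in $(-1,1)$ with $b(-R\beta_j)=0$, and let
$$\Pi(\xi)=\prod_{j=1}^d\frac{\xi+\beta_j}{1+\beta_j\xi}.\tag{4}$$
If $m^*<\infty$, then all $a(-R\beta_j)>0$ and
$$-(1+\Pi(0))L\le\Lambda\le(1-\Pi(0))L,$$
where
$$\Lambda=\sum_{j=1}^d\frac{\ln a(-R\beta_j)}{\beta_j\Pi'(-\beta_j)},\qquad L=n(m^*+1)\ln4.$$

(ii) Put $\kappa=e^{1/n}$, $\hat a(\xi)=a(\kappa R\xi)$, and $\hat b(\xi)=b(\kappa R\xi)$. Let $f$ be analytic in $|\xi|<1$ and real on $(-1,1)$. Suppose that, in this disc, $(\hat a-e^f)/\hat b$ is analytic, $|f|\le T$, and $|\hat a|\le e^T$. Then
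$$m_c^*\le\lceil4nT+2n^2\ln(4n+2)\rceil.$$

See Appendix A for the proof.

We first apply the lemma to
$$W(s)=\frac1{(s-\lambda_1)\cdots(s-\lambda_r)},\qquad \lambda_1\ge\dots\ge\lambda_r\ \text{real},\quad r\ge2.\tag{5}$$
For this system, feedback of $y,\dots,y^{(r-1)}$ gives any decay rate, so every limitation comes from the implementation.

Let $\mu_0\ge\dots\ge\mu_r$ be the numbers $0,\lambda_1,\dots,\lambda_r$ in decreasing order. The Laplace transforms of $y_s(ht)$ and $N(t)$ are $h^r/\prod_j(s-\mu_jh)$ and $\prod_j(1-e^{\mu_jh-s})/(s-\mu_jh)$. Hence (3) gives $b(w)=h^r\sum_kN(k)w^k$, and Lemma 2 describes the zeros of $b$. Put
$$z_i=e^{(\lambda_i+\alpha)h},\qquad \beta_j=\frac1{R\zeta_j},\qquad E=\sum_{i:\,z_i>1}\int_1^{z_i}\Pi(t)\,\frac{dt}t,$$
where $\Pi$ is the product (4) over all $\beta_j<1$.

**Theorem 1.** For the system (5), the following hold.

(i) For every $h>0$,
$$m_c^*\le\lceil22r^2(E+r)\rceil.$$
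If $\beta_1<1$, then
$$m^*\ge\frac{E}{r\ln4}-1.$$

(ii) Let
$$H=\sum_{j=1}^{r-1}(\mu_j+\alpha)_+ .$$
If $H>0$, then both $m^*$ and $m_c^*$ equal $e^{Hh+O(\ln h)}$ as $h\to\infty$.

(iii) Let $W(s)=s^{-r}$ with $r\ge3$. If a controller (2) achieves the rate $\alpha$, then $\alpha h\le\frac3{r-2}\ln(2rm)$. Conversely, $m$ consecutive samples achieve it if $\alpha h\le\frac1{r-1}\ln\frac m{22r^3}$.

See Appendix B for the proof.

**Remark 1.** The condition $\beta_1<1$ says that the sampling zero $-\zeta_1$ lies outside the circle of radius $e^{-\alpha h}$. It holds for large $h$ if $H>0$. Under this condition, (i) gives $m_c^*\le Cr^3m^*$ with an absolute constant $C$.

**Remark 2.** The exponential cost is caused by the structure of (2). For (5), the polynomials $a$ and $b$ are coprime. By Bézout's identity, a controller that uses $r$ outputs and $r-1$ past *inputs* can be deadbeat for every $h$.

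### B. Systems with zeros

Now let $W$ have any relative degree. For a real pole $\mu$ of $W(s)/s$, let $S^+$ and $S^-$ be the sums of the residues of $W(s)/s$ in $\operatorname{Re}s>\mu$ and $\operatorname{Re}s<\mu$. Call $\mu$ *regular* if it is simple, $\mu>-\alpha$, no other pole has real part $\mu$, and $S^+S^-\ne0$.

**Theorem 2.** Let $W$ have a pole in $\operatorname{Re}s>0$. Let $\mu_1>\dots>\mu_d$, $d\ge1$, be the regular poles of $W(s)/s$, and put $H=\sum_{j=1}^d(\mu_j+\alpha)$.

(i) There is $c>0$ such that $m^*\ge che^{Hh}$ for all large $h$.

(ii) Suppose also that $W(0)\neq0$ and that every pole of $W(s)/s$ in $\operatorname{Re}s\ge-\alpha$ is real and simple. Suppose that each of these is regular unless it is the rightmost or the leftmost pole of $W(s)/s$. Then either $m^*=\infty$ for all large $h$, or $m^*\asymp m_c^*\asymp he^{Hh}$.

See Appendix C for the proof.

**Remark 3.** Some assumption on real poles is needed. For $W(s)=1/(s^2-2s+2)$, we have $a=1-2e^h(\cos h)w+e^{2h}w^2$ and
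$$2b=[1-e^h(\cos h-\sin h)]w+[e^{2h}-e^h(\cos h+\sin h)]w^2.$$
The equation $e^h(\cos h+\sin h)=\cos2h+\sin2h$ has arbitrarily large roots. At these roots $a-1$ is a constant multiple of $b$, so a single gain gives $\chi=1$.

### C. Example

Take $W(s)=1/((s-1)(s-2))$ and $\alpha=0$. Then $b=\frac12(e^h-1)^2w(1+e^hw)$, and Theorems 1 and 2 give $m^*\asymp he^h$.

Here the bounds can be computed directly. Every controller satisfies $\chi(-e^{-h})=2+2e^h$. By Lemma 1, a stable $\chi$ has at least $\ln(2+2e^h)/\ln(1+e^{-h})$ nonconstant monomials. For $h=5$, this ratio is about $848.8$, so $m^*\ge424$ and $m_c^*\ge848$.

Conversely, some $z\in(0,1)$ makes $\chi=(1-zw)^{849}$ take the required value. Then $K=(a-\chi)/b$ is a polynomial of degree $847$. Thus
$$424\le m^*\le m_c^*=848.$$

## III. Control using r consecutive samples

We return to (5) and take $m=r$, $q_i=i$, which is the structure used in [4]. Put $P=a/b$. By Rolle's theorem, $P^{(r-1)}$ has a positive zero. It also tends to zero at infinity. Hence $P^{(r)}$ has a positive zero, and we denote the smallest one by $\rho$.

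### A. Stabilizability conditions

**Theorem 3.** For the system (5) with $\lambda_r\ge-\alpha$, the following hold.

(i) We have $m_c^*\ge r$, with equality if and only if $e^{\alpha h}<\rho$. In that case, the gains defined by
$$K(w)=\sum_{j=0}^{r-1}\frac{P^{(j)}(\rho)}{j!}(w-\rho)^j\tag{6}$$
give the closed-loop spectral radius $1/\rho$, which is the least possible with $r$ consecutive samples.

(ii) If $r=2$ and $e^{\alpha h}\ge\rho$, then no controller (2) with $m=2$ and $q_0=0$ achieves the rate $\alpha$, whatever $q_1$ is.

(iii) If $W(s)=s^{-r}$, then $\rho=\rho_r$ does not depend on $h$, and $r^2\ln\rho_r\to j_{0,1}^2/2=2.89\ldots$ as $r\to\infty$.

See Appendix D for the proof.

**Remark 4.** The gains (6) create a zero of $\chi$ of multiplicity at least $r+1$. This idea is used for continuous-time real-pole systems with one delay in [16]. Sampling imposes $r-1$ affine constraints on $\chi$, one at each sampling zero. For $r=2$, the optimization in (i) therefore falls under the one-constraint theory of [17]. That theory does not cover $r\ge3$.

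**Remark 5.** For $r\ge3$, we do not prove that consecutive samples are exactly optimal among all controllers with $r$ terms. Arbitrary delays are then covered only by the bounds of Section II.

### B. Example

The triple integrator with $\alpha=10^{-3}$ was studied in [3], where $h=0.044$ was certified for one derivative-dependent controller. Here $b=h^3w(1+4w+w^2)/6$, and $\rho_3$ is the smallest positive root of
$$\frac1{w^4}-\frac{3\sqrt3-3}{(w+2-\sqrt3)^4}+\frac{3\sqrt3+3}{(w+2+\sqrt3)^4}=0.$$
This gives $\rho_3\approx1.2972$. When the gains are free, three consecutive samples therefore achieve the rate exactly for $h<\alpha^{-1}\ln\rho_3\approx260.2$.

For $q_0=0$ and arbitrary $q_1,q_2$, Lemma 1 at the sampling zero $w=-(2-\sqrt3)$ gives
$$(3-\sqrt3)^3\le\bigl(1+(2-\sqrt3)e^{-\alpha h}\bigr)^9.$$
Hence no gains and delays in the controller of [3] allow $h\ge1180$.

## Appendix A. Proofs of Lemmas 1–3

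*Lemma 1.* Let $p$ have degree $l\ge1$ and zeros $\xi_k$. Put $p_1=p-\xi p'/l$. For $|\xi|\le1$,
$$\operatorname{Re}\frac{p_1(\xi)}{p(\xi)}=\frac1l\sum_{k=1}^l\operatorname{Re}\frac1{1-\xi/\xi_k}\ge\frac1{1+|\xi|}.$$
So $p_1$ has no zeros in the closed disc, and $|p|\le(1+|\xi|)|p_1|$. Since $p_1(0)=1$ and $p_1$ has one monomial fewer, induction proves the claim.

*Lemma 2.* For $1\le k\le r$, the number $N(k)$ is the integral of $\exp(h\sum_j\mu_j\theta_j)$ over the $r$-dimensional polytope
$$\Sigma_k=\Bigl\{\theta\in[0,1]^{r+1}:\sum_j\theta_j=k\Bigr\}.$$
In particular, $N(k)>0$.

For a list $\nu$ of real numbers, define
$$g_\nu(t)=\sum_{l\text{ odd}}\frac{e^{i\pi lt}}{\prod_j(i\pi l-\nu_j)},\qquad\text{so that}\quad g_\nu(t+1)=-g_\nu(t).$$
With $\nu_j=\mu_jh-\sigma$, Poisson summation gives
$$\sum_kN(k)(-e^{-\sigma})^k=g_\nu(0)\prod_j(1+e^{\nu_j}).\tag{7}$$

Appending a number $\nu_*$ to the list turns $g$ into a continuous function $\tilde g$ with $\tilde g'-\nu_*\tilde g=g$. Suppose that $g$ has a strict sign on $(t_0,t_0+1)$. Then $e^{-\nu_*t}\tilde g$ is strictly monotone there. Since $\tilde g(t_0+1)=-\tilde g(t_0)$, the value $\tilde g(t_0)$ is nonzero with sign opposite to that of $g$, and $\tilde g$ has exactly one zero modulo 1.

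For a one-element list, $g=e^{\nu_0t}/(1+e^{\nu_0})>0$ on $(0,1)$. By induction, every longer list gives exactly one zero modulo 1. If $g_\nu(0)=0$, then $g_\nu$ therefore has a strict sign on $(0,1)$. Differentiating in $\nu_j$ appends $\nu_j$ to the list, so all $\partial g_\nu(0)/\partial\nu_j$ are nonzero and have the same sign. By (7) and implicit differentiation, every negative zero $-e^{-\sigma}$ is simple, and $\sigma$ increases with each $\mu_j$.

The set of $\mu\in\mathbb R^{r+1}$ for which all $r-1$ nonzero roots are negative is open, because these roots are simple. It is closed because $N(1),N(r)>0$. It contains $0$ by (1), so it is the whole space. Lowering every $\mu_j$ to $\mu_r$ gives $\zeta_j\ge e^{\mu_rh}\zeta_j^0$.

The maximum of $\sum_j\mu_j\theta_j$ on $\Sigma_k$ is $\mu_0+\dots+\mu_{k-1}$. This bounds $N(k)$ from above. For a lower bound, contract $\Sigma_k$ by the factor $1/h$ toward a maximizing vertex. Together these give
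$$\ln N(k)=h(\mu_0+\dots+\mu_{k-1})+O(\ln h).$$
The ratio $N(k+1)/N(1)$ is the $k$th elementary symmetric function of the $\zeta_j$, so it lies between $\zeta_1\cdots\zeta_k$ and $2^r\zeta_1\cdots\zeta_k$. The last claim follows.

*Lemma 3(i).* Take a controller with $m^*$ terms that achieves the rate. The function $f(\xi)=\log\chi(R\xi)$, with $f(0)=0$, is analytic on the closed unit disc and real on $[-1,1]$. Hence $a(-R\beta_j)=e^{f(-\beta_j)}>0$. Lemma 1 gives $\operatorname{Re}f\le L/2$.

Let $\langle\cdot\rangle$ denote the mean over the unit circle. By the residue theorem, $\langle f\rangle=\langle f\Pi\rangle=0$ and $\langle f/\Pi\rangle=-\Lambda$. Since $|\Pi|=1$ on the circle, $\Pi+1/\Pi=2\operatorname{Re}\Pi$ there. Thus
$$\pm\Lambda=\bigl\langle2(1\mp\operatorname{Re}\Pi)\operatorname{Re}f\bigr\rangle\le(1\mp\Pi(0))L,$$
because both weights are nonnegative.

*Lemma 3(ii).* Write $\hat b=c\,\Theta\prod_j(1+\gamma_j\xi)$, where $\Theta$ is a finite Blaschke product, $|\gamma_j|\le1$, and the last product has at most $n-1$ factors. The function $(\hat a-e^f)/\Theta$ is analytic and bounded by $2e^T$. Therefore the real Taylor coefficients $Q_k$ of $(\hat a-e^f)/\hat b$ satisfy
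$$|cQ_k|\le2e^T\binom{k+n-1}{k}.$$
Choose $K(\kappa R\xi)=\sum_{k<m}Q_k\xi^k$. For $|\xi|\le1/\kappa$, we have $|\hat b|\le2^{n-1}|c|$, and so
$$\begin{aligned}
|\chi(\kappa R\xi)-e^{f(\xi)}|&\le2^ne^T\sum_{k\ge m}\binom{k+n-1}{k}\kappa^{-k}\\
&\le\frac{2^ne^T\kappa^{-m/2}}{(1-\kappa^{-1/2})^n}<(4n+2)^ne^{T-m/(2n)}.
\end{aligned}$$
For the stated $m$, the right side is at most $e^{-T}\le|e^f|$. Hence $\chi\neq0$ in $|w|\le R$. ∎

## Appendix B. Proof of Theorem 1

(i) *Lower bound.* Expand $1/\Pi(\xi)$ in partial fractions and set $\xi=1/t$. Since $\Pi(t)\Pi(1/t)=1$,
$$\frac{\Pi(t)-\Pi(0)}t=\sum_{j:\,\beta_j<1}\frac1{\Pi'(-\beta_j)(1+\beta_jt)}.$$
Also, $\ln a(-R\beta_j)=\sum_i\int_0^{z_i}\beta_j(1+\beta_jt)^{-1}dt$. The function $\Pi$ increases on $[0,\infty)$ and $\Pi(1)=1$, so
$$\Lambda=\sum_i\int_0^{z_i}\frac{\Pi(t)-\Pi(0)}t\,dt\ge(1-\Pi(0))E.$$
If $\beta_1<1$, then $\Pi(0)<1$, and Lemma 3(i) gives $E\le r(m^*+1)\ln4$.

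*Upper bound.* Let hats denote the quantities obtained by replacing $R$ with $\kappa R$, where $\kappa=e^{1/r}$. Thus $\hat z_i=\kappa z_i$ and $\hat\beta_j=\beta_j/\kappa$. For $t\ge1$,
$$\Pi(t)=\prod_{j=1}^{r-1}\max\Bigl\{1,\frac{t+\beta_j}{1+\beta_jt}\Bigr\},$$
which gives $\hat\Pi(\kappa t)\le\kappa^{r-1}\Pi(t)\le e\Pi(t)$. In particular, $\hat\Pi\le e$ on $[1,\kappa]$. Hence $\hat E\le e(E+1)$.

Define
$$f(\xi)=-\xi\sum_i\int_0^{\hat z_i}\frac{1-\hat\Pi(t)\hat\Pi(\xi)}{1-t\xi}\,dt.$$
Let $\phi_j$ be the factors of $\hat\Pi$. By telescoping, the integrand equals
$$\sum_j\frac{1-\hat\beta_j^2}{(1+\hat\beta_jt)(1+\hat\beta_j\xi)}\prod_{l<j}\phi_l(t)\phi_l(\xi).$$
So $f$ is analytic in $|\xi|\le1$. There, each summand has modulus at most $2$ if $t\le1$, and at most $2\hat\Pi(t)/t$ if $t\ge1$. Therefore
$$|f|\le T:=2r(r+\hat E),\qquad |\hat a|\le\prod_i(1+\hat z_i)\le2^re^{\hat E}\le e^T.$$

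The zeros of $\hat b$ in the open disc are simple. They are $0$ and the zeros of $\hat\Pi$, and $e^f=\hat a$ at each of them. Lemma 3(ii) applies, and for $r\ge2$,
$$4rT+2r^2\ln(4r+2)\le r^2\bigl[8eE+8r+8e+2\ln(4r+2)\bigr]\le22r^2(E+r).$$

(ii) If $H>0$, then $\lambda_1\ge\mu_1>-\alpha$. Thus $z_1\to\infty$, and $\beta_1\to0$ by Lemma 2. For large $h$,
$$(\ln2)\,\Pi(z_1/2)\le E\le r(\ln z_1)\,\Pi(z_1).$$
For $t\ge1$, each factor of $\Pi(t)$ lies between $\frac12\min\{t,1/\beta_j\}$ and $\min\{t,1/\beta_j\}$. We have $\ln(1/\beta_j)=(\mu_j+\alpha)h+O(\ln h)$ and $\mu_j\le\lambda_1$ for $j\geq1$. Hence $\ln E=Hh+O(\ln h)$, and (i) proves the claim.

(iii) Here $z_i=R$, $\zeta_j=\zeta_j^0$, and $\beta_1<1$. For $1\le t\le R$, (1) gives
$$\frac{t\Pi'(t)}{\Pi(t)}\ge\sum_{\zeta_j>1}\Bigl(\frac t{t+\beta_j}-\frac{\beta_jt}{1+\beta_jt}\Bigr)\ge\sum_{\zeta_j>1}\frac{\zeta_j-1}{\zeta_j+1}\ge\frac12\sum_{j=1}^{r-1}\Bigl(\frac{\zeta_j-1}{\zeta_j+1}\Bigr)^2=\frac{r-2}3.$$
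Thus $t^{(r-2)/3}\le\Pi(t)\le t^{r-1}$, and
$$3(R^{(r-2)/3}-1)\le E\le r(R^{r-1}-1).$$
By (i), $R^{(r-2)/3}\le2rm^*$ and $m_c^*\le\lceil22r^3R^{r-1}\rceil$. ∎

## Appendix C. Proof of Theorem 2

(i) By (3), $b=(1-w)aV$, where
$$V(w)=\sum\operatorname{Res}\frac{W(s)}{s(1-we^{sh})}$$
and the sum is over the poles of $W(s)/s$. The residues of $W(s)/s$ sum to zero, so its residue at $\mu_j$ is $-S_j^+-S_j^-\neq0$. Express each residue as an integral over a small fixed circle. As $h\to\infty$, this gives
$$V(\xi e^{-\mu_jh})\to S_j^--\frac{S_j^++S_j^-}{1-\xi}$$
locally uniformly for $\xi\ne0,1$. The limit has a simple zero $\xi_j=-S_j^+/S_j^-\notin\{0,1\}$. By Hurwitz's theorem and conjugate symmetry, $V$, and hence $b$, has a real zero
$$w_j=(\xi_j+o(1))e^{-\mu_jh}.$$

The product formula for $a$ shows that $a(w_j)$ has a constant sign for large $h$, and that
$$\ln|a(w_j)|=h\sum_i(\operatorname{Re}\lambda_i-\mu_j)_++O(1)\asymp h.$$
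The sum is positive because $S_j^+\ne0$ and the rightmost poles of $W(s)/s$ are poles of $W$.

If some $a(w_j)<0$, then $m^*=\infty$ by Lemma 3(i). Otherwise, take $\beta_j=-w_j/R$. Then $|\beta_j|\asymp e^{-(\mu_j+\alpha)h}$ and
$$|\beta_j\Pi'(-\beta_j)|\asymp|\beta_j|^j\prod_{l>j}|\beta_l|.\tag{8}$$
This is of order $e^{-Hh}$ for $j=1$ and exponentially larger for $j>1$. The first term of $\Lambda$ therefore dominates, and $|\Lambda|\asymp he^{Hh}$. Lemma 3(i) gives the bound.

(ii) We claim that, for large $h$, the zeros of $b$ in $|w|<\kappa R$ are exactly $0,w_1,\dots,w_d$, all simple. If no pole lies in $\operatorname{Re}s<-\alpha$, then $d=n-1$, and the claim follows from $\deg b\le n$.

Otherwise, $V\to S_d^-\ne0$ uniformly on $|w|=\kappa R$. Inside this circle, $V$ has $d+1$ simple poles, so it has $d+1$ zeros by the argument principle. The zeros of $(1-w)a$ inside the circle are simple and coincide with these poles. This proves the claim.

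Suppose that all $a(w_j)>0$. Let $f$ be the Lagrange polynomial with $f(0)=0$ and $f(w_j/(\kappa R))=\ln a(w_j)$. The denominators in Lagrange's formula have the orders (8). Thus $f=O(he^{Hh})$ on the unit disc, where also $|\hat a|\le e^{O(h)}$. Lemma 3(ii) gives $m_c^*=O(he^{Hh})$. ∎

## Appendix D. Proof of Theorem 3

The zeros of $b$ are $w_0=0$ and $w_j=-1/\zeta_j$. Since $\mu_r\ge-\alpha$, Lemma 2 and (1) give
$$|w_jw_{r-j}|\le R^2,\qquad 1\le j\le r-1.\tag{9}$$
Let $C_k$ denote the complete homogeneous symmetric polynomial of degree $k$.

(i) *Necessity.* Suppose that $m$ consecutive samples achieve the rate. Fix $v\in(0,R]$ and put
$$\tau_j=\frac1{v-w_j},\qquad c=\frac1{v+R},\qquad p(\tau)=\tau^{r+m-1}\chi(v-1/\tau).$$
The polynomial $p$ has degree $r+m-1$ and leading coefficient $\chi(v)>0$. Each of its zeros is either $0$ or $1/(v-w)$ with $|w|>R$.

The inequality $\operatorname{Re}\frac1{v-w}\ge c$ confines $w$ to the disc with diameter $[-R,v]$. Hence all zeros of $p$ satisfy $\operatorname{Re}\tau<c$. Since $p$ is real,
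$$p(\tau)=\sum_{k=0}^{r+m-1}p_k(\tau-c)^k\quad\text{with all }p_k>0.$$

Expand $\chi/b=P-K$ in partial fractions and differentiate $m$ times. Using $b'(w_j)=b(v)\tau_j^{2-r}\prod_{l\ne j}(\tau_j-\tau_l)$, we get
$$\frac{(-1)^m}{m!}b(v)P^{(m)}(v)=\sum_{j=0}^{r-1}\frac{p(\tau_j)}{\prod_{l\ne j}(\tau_j-\tau_l)}=\sum_{k=0}^mp_{k+r-1}C_k(s_0,\dots,s_{r-1}),\tag{10}$$
where $s_j=\tau_j-c$. The second equality is the formula for divided differences of powers.

Clearly $s_0>0$. For $j\ge1$, put $g=|w_jw_{r-j}|^{1/2}$. The sum $s_j+s_{r-j}$ is a positive multiple of
$$2Rv+(R-v)(|w_j|+|w_{r-j}|)-2g^2\ge2(R-g)(v+g),$$
which is nonnegative by (9).

If $s+s'\ge0$, then $1/((1-sz)(1-s'z))$ has nonnegative Taylor coefficients. Pair the factors $j$ and $r-j$ in $\sum_kC_kz^k=\prod_j(1-s_jz)^{-1}$. The unpaired factors have $s_j\ge0$, so all $C_k\ge0$. Since $C_0=1$, (10) yields
$$(-1)^mP^{(m)}>0\quad\text{on }(0,R].$$
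The function $P$ has $r$ zeros in $(0,R]$, counted with multiplicity, so Rolle's theorem excludes $m<r$. For $m=r$, we obtain $R<\rho$.

*Sufficiency.* Let $R<\rho$. Near $0$, $P$ behaves like a positive multiple of $1/w$, so $(-1)^rP^{(r)}>0$ on $(0,\rho)$. For $j<r$, the function $P^{(j)}$ has $r-j$ zeros $v_1,\dots,v_{r-j}$ in $(0,R]$. The interpolation remainder formula gives, for some $\eta\in(0,\rho)$,
$$(-1)^rP^{(j)}(\rho)=\frac{(-1)^rP^{(r)}(\eta)}{(r-j)!}\prod_i(\rho-v_i)>0.$$

With the gains (6), $\chi=(\rho-w)^r\psi$ for a polynomial $\psi$ with $\psi(0)>0$ and $\psi(\rho)=0$. Moreover,
$$\psi=\frac a{(\rho-w)^r}-b\sum_{j=0}^{r-1}\frac{(-1)^rP^{(j)}(\rho)}{j!\,(w-\rho)^{r-j}}.$$
Expand this at infinity. The first term contains no positive powers of $w$. Both $b$ and the sum have nonnegative coefficients. Therefore every nonconstant coefficient of $\psi$ is nonpositive, and at least one is negative. For $|w|<\rho$,
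$$|\psi(w)|\ge\psi(|w|)>\psi(\rho)=0.$$
So the spectral radius is $1/\rho$. A smaller one would contradict the necessity part with $\alpha=h^{-1}\ln\rho$.

(ii) Suppose that $K=K_0+K_1w^q$ achieves the rate. Put $\omega=1/\zeta_1\le R$. After increasing $R$ slightly, we may assume $\omega<R$. Let $F=\chi/b$ and
$$F_1=qF-wF'=qP-wP'-qK_0.$$
On $|w|=R$, each zero of $\chi$ contributes less than $\frac12$ to $\operatorname{Re}(wF'/F)$. The poles $0$ and $-\omega$ contribute $-1$ and less than $-\frac12$. Hence $\operatorname{Re}(wF'/F)<(q-1)/2$, so $\operatorname{Re}(F_1/F)>0$. Thus $F_1$ has the same winding number as $F$, namely $-2$.

Since $F_1$ has a simple pole at $0$ and a double pole at $-\omega$, it has exactly one zero $-\gamma$ in the disc. On $(-\omega,0)$, the function $w^{-q}F$ has no zeros and is unbounded at both ends, so it has a critical point. Therefore $0<\gamma<\omega$. As $F_1$ is bounded at infinity,
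$$F_1=\frac{(w+\gamma)\psi_1(w)}{w(w+\omega)^2},$$
where $\deg\psi_1\le2$ and $\psi_1\ne0$ in $|w|\le R$. For $v\in(0,R]$, we have $F_1(v)>0$ and
$$\frac{vF_1'(v)}{F_1(v)}\le\frac v{v+\gamma}-1+\frac{2v}{v+R}-\frac{2v}{v+\omega}<0.$$
That is,
$$vP''(v)>(q-1)P'(v),\qquad 0<v\le R.\tag{11}$$

Now $P=\text{const}+A_0/w-A_1/(w+\omega)$ with $A_0,A_1>0$, so $P''<0$ on $(\rho,\infty)$. Since $P'(\infty)=0$, we get $P'(\rho)>0$. Thus (11) cannot hold at $v=\rho$, and $R<\rho$.

(iii) For $W=s^{-r}$, changing $h$ only multiplies $P$ by a constant. Leibniz's rule gives
$$\frac{(-1)^r}{r!}b(v)P^{(r)}(v)=\sum_{k=0}^r\binom rk(1-v)^kC_k(\tau_0,\dots,\tau_{r-1}).\tag{12}$$
This is positive for $0<v\le1$.

Put $v=1+\theta/r^2$ with $\theta\ge0$ bounded. Then $0<\tau_j\le1$, and (1) gives $\sum_j\tau_j=(r+1)/2+O(1/r)$. For fixed $k$, it follows that $C_k=(r/2)^k/k!+O(r^{k-1})$. Also, $C_k\le\binom{r+k-1}k\le(2r)^k/k!$ for $k\le r$, so the $k$th term of (12) is bounded by $(2\theta)^k/k!^2$. Hence (12) converges, locally uniformly in $\theta$, to
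$$\sum_{k\ge0}\frac{(-\theta/2)^k}{k!^2}=J_0(\sqrt{2\theta}).$$
The limit changes sign at its first zero $\theta=j_{0,1}^2/2$. Therefore $r^2(\rho_r-1)\to j_{0,1}^2/2$, which proves (iii). ∎
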